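\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage{natbib,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\fa}{\mathfrak a}
\newcommand{\dd}{\mathrm d}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The manifolds on which the rolled mean is the Fr\'echet mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roll the mean of a Euclidean Gaussian process onto a manifold, and wrap the fluctuations of the process around the resulting curve. Is that curve the Fr\'echet mean of the random curve so obtained? Estimation by unrolling relies on it being so. We classify the complete Riemannian manifolds on which this holds, assuming nothing about curvature, compactness or homogeneity. The two means agree at every location for a set of covariances of positive measure if and only if the manifold is a product of a manifold without cut points and a compact symmetric space in which almost no geodesic has a conjugate cut point. Rotation groups and real Grassmannians qualify, and no compact simply connected manifold does. The main step is a rigidity theorem: a complete manifold on which every geodesic reflection is a well-defined map is a product of a symmetric space, Blaschke manifolds and a manifold without cut points. We also show that agreement for all covariances leaves only circles and real projective spaces of bounded dimension as compact factors, and we deduce when the unrolling estimator is consistent.
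\end{abstract}

\section{Introduction}

Curves on a manifold $M$ arise as data in robotics, shape analysis and imaging. A convenient way to model them is to generate Gaussian tangent vectors along a base curve $\gamma$ and send these to $M$ by the exponential map. In the rolled Gaussian process of \citet{PBLK}, the base curve and the tangent vectors both come from one Euclidean Gaussian process with mean $m$ and covariance $K$. The curve $\gamma$ is the rolling of $m$ onto $M$, and is called the rolled mean.

To estimate $m$, \citet{PBLK} unroll the sample Fr\'echet mean curve. This targets the right quantity only if $\gamma$ is the population Fr\'echet mean curve, and their asymptotic theory takes that identity as its starting point. Their Theorem 4.1 gives two sufficient conditions for it. The first is that $M$ is a Hadamard manifold. The second is that $M$ is a symmetric space and that the Fr\'echet mean is unique and lies outside the cut locus of $\gamma(t)$. This leaves two questions. Are there other manifolds on which the identity holds? And on which symmetric spaces can a Gaussian model satisfy the second condition?

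We answer both. The identity turns out to be so restrictive that it characterizes symmetric spaces, up to a factor without cut points. Among compact symmetric spaces, it is decided by a finite check on a lattice and a root system.

\subsection{Related work and contributions}

Wrapped Gaussian models are studied by \citet{MF} and \citet{CLLD}, among others. Fr\'echet means of particular families have been located by symmetry arguments, for example by \citet{MH}. The influence of the cut locus on the Fr\'echet function is examined by \citet{LB} and \citet{HLW}. These works start from a given geometry and derive properties of the mean. The closest result to ours is Theorem 4.1 of \citet{PBLK}, and we know of no earlier converse to it.

On the geometric side, our proof uses a strategy from rank rigidity: construct a function on the tangent bundle that is invariant under parallel transport, and apply the Berger--Simons holonomy theorem. See \citet{Ballmann} and \citet{EH} for non-positive curvature, and \citet{EO} and \citet{MO} for related characterizations of symmetric spaces by flats. Here neither a curvature bound nor a supply of flats is given. The new ingredient is an argument that obtains the invariance from Jacobi fields sampled at incommensurable time steps.

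The contributions are the following.
\begin{itemize}[leftmargin=*]
\itemsep 0em
\item We classify the complete manifolds on which the rolled mean is a stationary point of the Fr\'echet function (Theorem \ref{thm:first}). They are exactly those whose geodesic reflections are well-defined maps.
\item We classify those on which it is the Fr\'echet mean for a non-negligible set of covariances (Theorem \ref{thm:second}). On these, uniqueness and quadratic growth are proved for all small covariances that are not extremely ill-conditioned.
\item We classify those on which it is a Fr\'echet mean for every covariance, up to one universal integer whose value we do not determine (Theorem \ref{thm:all}).
\item For discretely observed curves, we show that the unrolling estimator converges at rate $n^{-1/2}$ in the setting of the second item, and is inconsistent for typical covariances on every other manifold (Corollary \ref{cor:est}).
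\end{itemize}
Appendix \ref{app:facts} states the classical results we use. Lemmas and proofs are in Appendices \ref{app:lemmas} and \ref{app:proofs}.

\section{Preliminaries}

Throughout, $M$ is a smooth, complete, connected Riemannian manifold of dimension $d\ge1$, with distance $\rho$. Products are Riemannian, and a factor may be a point.

For a unit vector $u\in T_pM$, the \emph{cut time} is $\tau(u)=\sup\{r:\rho(p,\exp_p ru)=r\}$. We call $u$ a \emph{conjugate direction} if $\tau(u)<\infty$ and $\exp_p\{\tau(u)u\}$ is conjugate to $p$ along this geodesic. The exponential map takes $\mathcal D_p=\{ru:|u|=1,\ 0\le r<\tau(u)\}$ diffeomorphically onto the complement of the cut locus $\mathcal C(p)$. Its inverse $\log_p q$ is smooth in $(p,q)$ on the open symmetric set $\{q\notin\mathcal C(p)\}$.

A manifold has no cut points exactly when it is simply connected and has no conjugate points. Hadamard manifolds are examples. A \emph{Blaschke manifold} is a compact manifold on which $\tau$ is constant.

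For $v\in T_pM$ put
\begin{equation}\label{eq:fL}
f(v)=\tfrac12\rho^2(p,\exp_pv),\qquad L(v)=\log_p(\exp_pv).
\end{equation}
The function $f$ is locally Lipschitz on $TM$. The map $L$, which wraps and then unwraps, is smooth on the open set $\Omega=\{v\in TM:\exp_pv\notin\mathcal C(p)\}$, where $f=|L|^2/2$ and $|L(v)|\le|v|$. Since $\mathcal C(p)$ and the critical set of $\exp_p$ are null, $\Omega$ has full measure in each tangent space.

Given a covariance $\Sigma$ on $T_pM$, positive definite unless stated otherwise, define the Fr\'echet function
\[
F_{p,\Sigma}(q)=\E\,\rho^2(q,\exp_pV),\qquad V\sim N(0,\Sigma).
\]
Its minimizers are the Fr\'echet means of $\exp_pV$. By dominated convergence it is differentiable at $p$, with
\begin{equation}\label{eq:grad}
\nabla F_{p,\Sigma}(p)=-2\,\E L(V).
\end{equation}
On a product, $L$ acts componentwise, and $F_{p,\Sigma}$ is the sum of the Fr\'echet functions of the factors for the marginal covariances.

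We now recall the model of \citet{PBLK}. Fix $b\in M$ and an orthonormal frame $U:\R^d\to T_bM$. Let $z$ be a Gaussian process on $[0,1]$ in $\R^d$, with piecewise smooth mean $m$ and with $K(t,t)$ positive definite. The \emph{rolled mean} $\gamma$ and the \emph{rolled Gaussian process} $x$ are given by
\[
\gamma(0)=\exp_b Um(0),\qquad \dot\gamma(t)=E_t\dot m(t),\qquad x(t)=\exp_{\gamma(t)}E_t\{z(t)-m(t)\}.
\]
Here $E_t$ is the parallel transport of $U$ along the geodesic $s\mapsto\exp_b sUm(0)$ and then along $\gamma$. The Fr\'echet function of $x(t)$ is therefore $F_{p,\Sigma}$ with
\begin{equation}\label{eq:dict}
p=\gamma(t),\qquad \Sigma=E_tK(t,t)E_t^\top .
\end{equation}
The isometry $E_t$ does not depend on $K$. Every pair $(p,\Sigma)$ arises in this way, since $m$ may be the unrolling of any smooth curve from $b$ to $p$.

\section{The rolled mean and the Fr\'echet mean}

\subsection{Stationarity}

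The weakest sense in which $\gamma(t)$ can be a mean of $x(t)$ is that \eqref{eq:grad} vanishes, so that it is an exponential barycentre \citep{EM}. Equivalently, the data unwrapped along the true curve $\gamma$ have expectation $Um(t)$.

\begin{theorem}[Rigidity]\label{thm:first}
The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\itemsep 0em
\item For every rolled Gaussian process on $M$ and every $t$, the point $\gamma(t)$ is stationary for the Fr\'echet function of $x(t)$.
\item For every $p\in M$, the set of $\Sigma$ with $\nabla F_{p,\Sigma}(p)=0$ has positive Lebesgue measure.
\item Every geodesic reflection is well defined: for all $p\in M$ and $v,v'\in T_pM$, if $\exp_pv=\exp_pv'$ then $\exp_p(-v)=\exp_p(-v')$.
\item $M$ is isometric to $N\times S\times B_1\times\dots\times B_j$, $j\ge0$, where $N$ has no cut points, $S$ is a compact symmetric space, and the $B_i$ are simply connected Blaschke manifolds.
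\end{enumerate}
\end{theorem}

A symmetric space is defined by the requirement that its geodesic reflections be isometries. Condition (iii) asks only that they exist as maps of sets.

\begin{remark}
The Blaschke conjecture asserts that Blaschke manifolds are symmetric, and a proof has been announced in a recent preprint \citep{OpenAI}. Given that result, the $B_i$ can be absorbed into $S$, and a compact manifold satisfies (i)--(iii) if and only if it is a symmetric space. We do not use the conjecture anywhere.
\end{remark}

The proof has three steps. Condition (ii) forces $L$ to be odd, and it follows that $\rho\{c(t),c(t+s)\}$ does not depend on $t$ along any geodesic $c$. Differentiating this identity across geodesics shows that $f$ is invariant under parallel transport along every curve. The holonomy group and the deck transformations can then be identified.

\subsection{Minimality}

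A stationary point need not be a minimum. Gaussian mass is focused at conjugate points, and at a conjugate cut point the Hessian of the squared distance tends to $-\infty$. This leads to the next definition.

\begin{definition}
A compact symmetric space is \emph{admissible} if its conjugate directions form a null subset of the unit sphere at one, and hence every, point.
\end{definition}

Admissibility is easily checked; see \S\ref{sec:examples}. For $\varepsilon>0$ let
\[
\mathcal K_\varepsilon=\bigl\{\Sigma:\ \lambda_{\max}(\Sigma)<\varepsilon,\quad \lambda_{\min}(\Sigma)>e^{-\varepsilon/\lambda_{\max}(\Sigma)}\bigr\}.
\]
This set is open, and for each positive definite $\Sigma_0$ it contains $\sigma^2\Sigma_0$ for all small $\sigma>0$.

\begin{theorem}[When the two means agree]\label{thm:second}
The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\itemsep 0em
\item For every $p\in M$, the set of $\Sigma$ for which $p$ is a local minimizer of $F_{p,\Sigma}$ has positive Lebesgue measure.
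\item $M$ is isometric to $N\times S$, where $N$ has no cut points and $S$ is an admissible compact symmetric space.
\item There is $\varepsilon>0$ such that, for every rolled Gaussian process on $M$ and every $t$ with $K(t,t)\in\mathcal K_\varepsilon$, the point $\gamma(t)$ is the unique Fr\'echet mean of $x(t)$. Moreover the Fr\'echet function $F$ of $x(t)$ satisfies $F(q)-F\{\gamma(t)\}\ge c\,\rho^2\{q,\gamma(t)\}$ near $\gamma(t)$, for some $c>0$.
\end{enumerate}
If these fail, there is a non-empty open set $O\subseteq M$ such that each $p\in O$ fails to be a local minimizer of $F_{p,\Sigma}$ for almost every $\Sigma$. If $M$ is homogeneous, one can take $O=M$. If $M$ is a compact symmetric space that is not admissible, the failure occurs for every $p$ and every $\Sigma$.
\end{theorem}

In a compact simply connected symmetric space every direction is conjugate \citep{Crittenden}. The theorem therefore gives a topological obstruction.

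\begin{corollary}\label{cor:sc}
The conditions of Theorem \ref{thm:second} fail for every Riemannian metric on a compact simply connected manifold.
\end{corollary}

Some restriction on the covariance is needed in Theorem \ref{thm:second}(iii), because very few manifolds allow all covariances. Below, $\RP^k$ carries a round metric of any radius, and $\RP^1$ is a circle.

\begin{theorem}[Agreement for all covariances]\label{thm:all}
There is a universal integer $d_0\ge1$ with the following property. The point $\gamma(t)$ is a Fr\'echet mean of $x(t)$ for every rolled Gaussian process on $M$ and every $t$ if and only if $M$ is isometric to
\[
N\times\RP^{d_1}\times\dots\times\RP^{d_j},\qquad j\ge0,\quad 1\le d_i\le d_0,
\]
where $N$ has no cut points.
\end{theorem}

\section{Estimation for discretely observed curves}

Let independent copies $x_1,\dots,x_n$ of $x$ be recorded at fixed times $0=t_1<\dots<t_r=1$. As in \S6 of \citet{PBLK}, the mean is interpolated linearly between these times, so that $\gamma$ is a broken geodesic through the points $p_j=\gamma(t_j)$. Suppose that each segment, including the initial one from $b$ to $p_1$, ends before its cut point. Let $\hat p_j$ be a measurably chosen sample Fr\'echet mean of $x_1(t_j),\dots,x_n(t_j)$. Let $\hat m$ be the unrolling, in the frame $U$, of a path of minimal geodesics through $b,\hat p_1,\dots,\hat p_r$.

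\begin{corollary}\label{cor:est}
\begin{enumerate}[label=(\alph*)]
\itemsep 0em
\item If $M$ satisfies the conditions of Theorem \ref{thm:second} and $K(t_j,t_j)\in\mathcal K_\varepsilon$ for all $j$, then $\max_j|\hat m(t_j)-m(t_j)|=O_P(n^{-1/2})$.
\item If $M$ does not satisfy them and $p_j\in O$ for some $j$, then for almost every value of $K(t_j,t_j)$, with probability one $\hat m$ does not converge to $m$.
\end{enumerate}
\end{corollary}

Part (a) assumes nothing about uniqueness of the mean or the Hessian of the Fr\'echet function, and the data have full support.

\section{Examples}\label{sec:examples}

Let $S$ be a compact symmetric space and let $\fa\subseteq T_pS$ be tangent to a maximal flat torus. The \emph{unit lattice} is $\Lambda=\{y\in\fa:\exp_py=p\}$, and its Voronoi cell is the polytope $P=\{y:|y|=\dist(y,\Lambda)\}$. We normalize the roots $\alpha\in\fa^*$ so that the non-zero eigenvalues of the Jacobi operator along $y$ are among the numbers $\alpha(y)^2$.

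By facts (S1)--(S3) of Appendix \ref{app:facts}, a ray in $\fa$ reaches its cut point on $\partial P$, and its first conjugate point when $\alpha(y)=\pi$ first holds for some root. Hence $|\alpha|\le\pi$ on $P$, and
\begin{equation}\label{eq:facet}
S\text{ is admissible}\iff\text{no facet of }P\text{ lies in a hyperplane }\{\alpha=\pi\}.
\end{equation}

\subsection{Rotations, real Grassmannians and tori}

For $SO(k)$ with its standard metric, use the rotation angles $\theta_i$ as coordinates on $\fa$. Then $P=\{\max|\theta_i|\le\pi\}$. The roots are $(\pm\theta_i\pm\theta_j)/2$ for $i\ne j$, together with $\pm\theta_i/2$ when $k$ is odd. So $SO(k)$ is admissible. For $SO(3)$, the space of orientations, this verifies the hypotheses of Theorem 4.1(ii) of \citet{PBLK} whenever $K(t,t)\in\mathcal K_\varepsilon$.

For a real Grassmannian, in principal angles, $P=\{\max|\theta_i|\le\pi/2\}$ and the roots are among $\pm\theta_i\pm\theta_j$, $i\ne j$, and $\pm\theta_i$. It is admissible too. So is every flat torus, which has no roots.

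\subsection{Spheres, shapes and frames}

The spheres $\mathbb S^d$, $d\ge2$, and the planar shape spaces $\mathbb{CP}^k$ are simply connected symmetric spaces. On them the rolled mean is never a local minimizer, however small the covariance. Thus no rolled Gaussian process on these spaces satisfies the hypotheses of Theorem 4.1(ii) of \citet{PBLK}.

The Stiefel manifold of orthonormal $k$-frames in $\R^l$, $k\le l-2$, is simply connected. By Corollary \ref{cor:sc}, for any invariant metric the two means differ at every location for almost every covariance.

\section{Discussion}

The results concern exact equality. Both obstructions come from Gaussian mass at or beyond the injectivity radius. For concentrated data that mass is tiny, and the discrepancy may be far below sampling error; we give no lower bound on its size. The theorems do show that an asymptotic theory for the untruncated model, outside the class in Theorem \ref{thm:second}, needs an estimator other than the unrolled Fr\'echet mean.

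We have not found the value of $d_0$. In particular we do not know whether $d_0\ge3$, which would remove the restriction on the covariance for $SO(3)=\RP^3$. Corollary \ref{cor:est} is for a fixed set of times, and we make no claim about $C^1$ convergence for fully observed curves.

\appendix

\section{Classical results used in the proofs}\label{app:facts}

\subsection{Holonomy and Blaschke manifolds}

\begin{description}
\itemsep 0em
\item[(G1)] A complete simply connected manifold is a product $\R^k\times M_1\times\dots\times M_l$, where each $M_i$ has dimension at least two and irreducible holonomy \citep[de Rham; see][Chapter IV]{KN}. Each $M_i$ is a symmetric space, or its holonomy group is transitive on the unit sphere \citep{Berger,Simons}. An irreducible simply connected symmetric space is compact or Hadamard.
\item[(G2)] A Blaschke manifold of dimension at least two in which every cut locus is a single point is a round sphere. This is the theorem of Green, Berger, Kazdan, Weinstein and Yang; see \citet[Appendices D and E]{Besse} and \citet{Yang}.
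\item[(G3)] In a Blaschke manifold of diameter $D$, unit-speed geodesics have period $2D$. If the manifold is simply connected, every direction is conjugate. See \citet[Chapter 5]{Besse} and \citet[\S\S6, 9]{McKay}.
\item[(G4)] On a compact manifold there is $C$ such that, for all $p,x$ and $\xi\in T_pM$,
\[
\rho^2(\exp_p\xi,x)+\rho^2\{\exp_p(-\xi),x\}-2\rho^2(p,x)\le C|\xi|^2 .
\]
See \citet{CMS}.
\end{description}

\subsection{Compact symmetric spaces}

In the notation of \S\ref{sec:examples}, let $G$ be the identity component of the group of isometries fixing $p$. Let $W$ be the Weyl group; it preserves $\Lambda$ and $P$. The following are in \citet[Chapter VII]{Helgason}, \citet{Sakai} and \citet{PT}.
\begin{description}
\itemsep 0em
\item[(S1)] $T_pS=G\fa$. The integral over $T_pS$ of a $G$-invariant function is proportional to its integral over $\fa$ against $\prod_{\alpha>0}|\alpha(y)|^{m_\alpha}\dd y$, where $m_\alpha$ are the multiplicities.
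\item[(S2)] The Jacobi operator along $t\mapsto\exp_p ty$ is parallel, with eigenvalues $0$ and $\alpha(y)^2$. Also $\alpha(\Lambda)\subseteq\pi\Z$. The roots of each irreducible factor of the universal cover form an irreducible root system of the same rank as that factor.
\item[(S3)] The distance between the orbits $G\exp_py$ and $G\exp_py'$ is $\min_{w\in W}\dist(y-wy',\Lambda)$. Also $\rho(\exp_py,\exp_py')=\dist(y-y',\Lambda)$.
\end{description}

\section{Supporting lemmas}\label{app:lemmas}

Call a point $p$ \emph{balanced} if $L(-v)=-L(v)$ for almost every $v\in T_pM$. Call $M$ balanced if all its points are. A product is balanced exactly when its factors are.

\subsection{Geometric lemmas}

\begin{lemma}\label{lem:odd}
If $p$ is balanced, then $f$ is even on $T_pM$, the set $\Omega\cap T_pM$ is symmetric about the origin, and $L$ is odd on it. The set of balanced points is closed.
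\end{lemma}

\begin{proof}
The continuous function $f$ is even almost everywhere on $T_pM$, hence everywhere. So $\tau(-u)=\tau(u)$ and $\mathcal D_p=-\mathcal D_p$. Let $v\in\Omega\cap T_pM$, and take $v_n\to v$ with $L(-v_n)=-L(v_n)$. Then $\exp_p(-v_n)=\exp_p\{-L(v_n)\}$, and in the limit $\exp_p(-v)=\exp_p\{-L(v)\}$. Since $-L(v)\in\mathcal D_p$, we get $-v\in\Omega$ and $L(-v)=-L(v)$.

Now let balanced points $p_n$ tend to a point $q$. Almost every $v\in T_qM$ has $\pm v\in\Omega$. Approximating such a $v$ by vectors at $p_n$, and using continuity of $L$ on the open set $\Omega$, gives $L(-v)=-L(v)$.
\end{proof}

The next lemma says that geodesics are screw lines in the sense of \citet{vNS}.

\begin{lemma}\label{lem:screw}
If $M$ is balanced and $c:\R\to M$ is a geodesic, then $D(t,s)=\rho\{c(t),c(t+s)\}$ does not depend on $t$.
\end{lemma}

\begin{proof}
Evenness of $f$ at $c(t+s)$ gives $D(t+s,s)=D(t,s)$. Also $|D(t,s)-D(t,s')|\le|\dot c|\,|s-s'|$. Fix $h\in\R$ and an integer $k\ge1$, and put $s'=s+h/k$. Then
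\[
D(t,s')=D(t+h+ks,s'),\qquad D(t+h+ks,s)=D(t+h,s).
\]
Hence $|D(t,s)-D(t+h,s)|\le2|\dot c|\,|h|/k$. Let $k\to\infty$.
\end{proof}

\begin{lemma}[Invariance under parallel transport]\label{lem:parallel}
If $M$ is balanced, then $f$ is constant along every parallel vector field over a piecewise smooth curve.
\end{lemma}

\begin{proof}
Fix a non-zero $v\in\Omega$ and let $c(t)=\exp(tv)$. For $s>0$ define
\[
T_s=\{t\in\R:s\dot c(t)\in\Omega\},\qquad w_s(t)=\log_{c(t)}c(t+s)\quad(t\in T_s).
\]
The set $T_s$ is open. By Lemma \ref{lem:odd} and symmetry of the cut relation, $T_s+s=T_s$ and
\begin{equation}\label{eq:back}
w_s(t+s)=-\log_{c(t+s)}c(t)\qquad(t\in T_s).
\end{equation}
There is an open interval $I\ni1$ such that $0\in T_s$ for $s\in I$, and $s\mapsto w_s(0)$ is continuous on $I$.

Let $\mathcal J$ be the $2d$-dimensional space of Jacobi fields along $c$. It carries the non-degenerate form $\omega(Y,Z)=\ip{Y}{Z'}-\ip{Y'}{Z}$, whose value does not depend on the time of evaluation. For $t\in T_s$, let $Z_{s,t}\in\mathcal J$ have value $0$ and covariant derivative $w_s(t)$ at time $t$. It depends continuously on $t$, and
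\begin{equation}\label{eq:dual}
\omega(Y,Z_{s,t})=\ip{Y(t)}{w_s(t)}\qquad(Y\in\mathcal J).
\end{equation}

\emph{Step 1: $Z_{s,t}$ is linear plus periodic in $t$.}
Each $Y\in\mathcal J$ is the variation field of a family of geodesics $c_\epsilon$. For $t\in T_s$, the first variation formula, \eqref{eq:back} and \eqref{eq:dual} give
\begin{equation}\label{eq:var}
\frac{\dd}{\dd\epsilon}\Big|_{0}\tfrac12\rho^2\{c_\epsilon(t),c_\epsilon(t+s)\}=\omega(Y,Z_{s,t+s}-Z_{s,t}).
\end{equation}
By Lemma \ref{lem:screw}, applied to each $c_\epsilon$, the left side does not depend on $t$. As $\omega$ is non-degenerate, $X_s=(Z_{s,t+s}-Z_{s,t})/s$ does not depend on $t\in T_s$. Thus, for $s\in I$,
\begin{equation}\label{eq:split}
Z_{s,t}=tX_s+Q_s(t),
\end{equation}
where $Q_s:T_s\to\mathcal J$ is continuous and has period $s$.

\emph{Step 2: if $s,u\in I$ and $s/u$ is irrational, then $\ip{w_s(t)}{w_u(t)}$ is constant on $T_s\cap T_u$.}
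The fields $Z_{s,t}$ and $Z_{u,t}$ both vanish at time $t$, so $\omega(Z_{s,t},Z_{u,t})=0$. By \eqref{eq:split},
\begin{equation}\label{eq:quad}
t^2\omega(X_s,X_u)+t\bigl[\omega\{X_s,Q_u(t)\}+\omega\{Q_s(t),X_u\}\bigr]+\omega\{Q_s(t),Q_u(t)\}=0 .
\end{equation}
Take any $a\in T_s$ and $a'\in T_u$. By Kronecker's theorem there are $t_n\to\infty$ with $t_n\to a$ modulo $s$ and $t_n\to a'$ modulo $u$. Eventually $t_n\in T_s\cap T_u$, and $Q_s(t_n)\to Q_s(a)$, $Q_u(t_n)\to Q_u(a')$.

Dividing \eqref{eq:quad} by $t_n^2$ gives $\omega(X_s,X_u)=0$. Dividing it by $t_n$ then gives
\[
\omega\{Q_s(a),X_u\}=-\omega\{X_s,Q_u(a')\}.
\]
Since $a$ and $a'$ vary independently, both sides equal a constant $\kappa$. The bracket in \eqref{eq:quad} therefore vanishes identically, and a third passage to the limit gives $\omega\{Q_s(a),Q_u(a')\}=0$. Consequently
\[
\ip{Z_{s,a}(a')}{w_u(a')}=\omega(Z_{s,a},Z_{u,a'})=\kappa(a'-a).
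\]
For $a\in T_s\cap T_u$, divide by $a'-a$ and let $a'\to a$. This gives $\ip{w_s(a)}{w_u(a)}=\kappa$.

\emph{Step 3: $Q_1$ is constant.}
Choose $s_1,\dots,s_k\in I$ so that the $w_{s_i}(0)$ are a basis of the span of $\{w_s(0):s\in I\}$. They remain a basis after a small change of the $s_i$. We may therefore assume that $1,1/s_1,\dots,1/s_k$ are linearly independent over $\mathbb Q$.

Write $w_1(0)=\sum_i\beta_iw_{s_i}(0)$. Each $|w_s(t)|$ is constant by Lemma \ref{lem:screw}. With Step 2, this shows that $|w_1(t)-\sum_i\beta_iw_{s_i}(t)|^2$ is constant on $T=T_1\cap T_{s_1}\cap\dots\cap T_{s_k}$. It vanishes at $0\in T$, so
\begin{equation}\label{eq:rel}
Z_{1,t}=\sum_i\beta_iZ_{s_i,t}\qquad(t\in T).
\end{equation}
Given $a\in T_1$, Kronecker's theorem provides $t_n\to\infty$ with $t_n\to a$ modulo $1$ and $t_n\to0$ modulo every $s_i$. Eventually $t_n\in T$. Insert \eqref{eq:split} in \eqref{eq:rel}. The terms of order $t_n$ give $X_1=\sum_i\beta_iX_{s_i}$. The remaining terms give $Q_1(a)=\sum_i\beta_iQ_{s_i}(0)$, which does not depend on $a$.

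\emph{Step 4: the horizontal derivative of $f$ vanishes at $v$.}
By Step 3, for every $Y\in\mathcal J$ the function $\ip{Y(t)}{w_1(t)}$ is affine near $t=0$, with slope $\omega(Y,X_1)$. If $Y(0)=0$, then $Y''(0)=0$, and the second derivative of this function at $0$ is $2\ip{Y'(0)}{w_1'(0)}$. As $Y'(0)$ is arbitrary, $w_1'(0)=0$. The slope for a general $Y$ is therefore $\ip{Y'(0)}{w_1(0)}$.

By \eqref{eq:var} with $s=1$ and $t=0$, this slope is the derivative of $f\{\dot c_\epsilon(0)\}$ at $\epsilon=0$. If $\dot c_\epsilon(0)$ is parallel along $\epsilon\mapsto c_\epsilon(0)$, then $Y'(0)=0$ and the derivative vanishes.

\emph{Step 5: conclusion.}
Take a smooth compactly supported vector field on $M$, and let $\Psi_t:TM\to TM$ be parallel transport along its flow lines. Each $\Psi_t$ is a diffeomorphism, and $TM\setminus\Omega$ is null. By Fubini's theorem, almost every $v$ satisfies $\Psi_tv\in\Omega$ for almost every $t$. For such a non-zero $v$, the locally Lipschitz function $t\mapsto f(\Psi_tv)$ has derivative zero almost everywhere, so it is constant. By continuity, $f\circ\Psi_t=f$ on $TM$.

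Every short geodesic segment is a flow line of such a field. This proves the lemma for broken geodesics, and approximation gives the general case.
\end{proof}

\begin{lemma}[Splitting]\label{lem:split}
A balanced manifold has the form in Theorem \ref{thm:first}(iv).
\end{lemma}

\begin{proof}
Write the universal cover as $\tilde M=M_0\times M_1\times\dots\times M_l$ with $M_0=\R^k$, as in (G1). Let $g$ be a deck transformation, let $x\in\tilde M$, and choose $v$ with $\exp_xv=gx$. Move $v$ by parallel transport along a curve $x_t$ starting at $x$, obtaining $v_t$.

The projection of $v$ to $TM$ is a zero of $f$. By Lemma \ref{lem:parallel}, so is the projection of $v_t$. Hence $\exp_{x_t}v_t$ and $gx_t$ are continuous lifts of the same curve in $M$. They start at the same point, so
\begin{equation}\label{eq:deck}
gx_t=\exp_{x_t}v_t .
\end{equation}
Parallel transport and the exponential map act componentwise. It follows that $g=(g_0,\dots,g_l)$, where $g_i$ is an isometry of $M_i$ and $g_0$ is a translation. Taking $v$ of minimal length in \eqref{eq:deck} gives $\rho(y_i,g_iy_i)\le\rho(x_i,g_ix_i)$ for all $y_i\in M_i$. As $x$ is arbitrary, $g_i$ moves all points by the same distance $\delta_i$.

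Suppose $i\ge1$ and $\delta_i>0$. By \eqref{eq:deck} for loops, $\exp_{x_i}$ maps the entire holonomy orbit of the $i$th component of $v$ to $g_ix_i$. By irreducibility this orbit has more than one point, so $M_i$ is not Hadamard. If the holonomy is transitive on the unit sphere, all geodesics from $x_i$ meet at $g_ix_i$ at length $\delta_i$, and they minimize up to that point. This holds for every $x_i$, so $M_i$ is a round sphere by (G2). In view of (G1), $M_i$ is a compact symmetric space in every case.

The deck group thus acts trivially on the factors $M_i$, $i\ge1$, that are non-symmetric or Hadamard. These split off as factors of $M$, and so are balanced. On a non-symmetric factor the holonomy is transitive, so by Lemma \ref{lem:parallel} the value $f(v)$ depends only on $|v|$. The cut time is then a constant in $(0,\infty]$. Such a factor is a simply connected Blaschke manifold or has no cut points.

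What remains is a quotient of $\R^k\times C$, where $C$ is compact and symmetric. Since $C$ is compact and the action is properly discontinuous, the translations $g_0$ form a discrete group. Let $E$ be its linear span. Then $E^\perp$ splits off, leaving a compact balanced quotient $\varpi:E\times C\to S$.

It remains to see that $S$ is globally symmetric. Let $\sigma$ be the reflection of $E\times C$ at a point above $p\in S$. Lemma \ref{lem:odd} gives $\varpi(\sigma x)=\exp_p(-\log_p\varpi x)$ whenever $\varpi x\notin\mathcal C(p)$. So $\varpi\circ\sigma$ is invariant under deck transformations on a dense set, hence everywhere. Therefore $\sigma$ descends to an isometric involution of $S$, which is the reflection at $p$. Finally, let $N$ be the product of all the factors without cut points.
\end{proof}

For $\xi\in T_pM$ and $x\in M$, write
\[
D_\xi(x)=\rho^2(\exp_p\xi,x)+\rho^2\{\exp_p(-\xi),x\}-2\rho^2(p,x).
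\]

\begin{lemma}\label{lem:second}
Let $S$ be an admissible compact symmetric space. There are $r_0>0$ and $C<\infty$ such that, for all $p$ and all $\xi\in T_pS$ with $|\xi|=\rho(p,\exp_p\xi)$:
\begin{enumerate}[label=(\alph*)]
\itemsep 0em
\item $D_\xi(x)\ge|\xi|^2$ whenever $\rho(p,x)\le r_0$;
\item $\int_{T_pS}|D_\xi(\exp_pv)|\,e^{-|v|^2}\dd v\le C|\xi|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $r_1>0$ so that $\rho^2(\cdot,x)$ is smooth, with Hessian at least the identity, on the ball of radius $2r_1$ about $x$. Put $r_0=r_1/4$. For $|\xi|\le r_1$ the claim follows from the Hessian bound. For $|\xi|\ge r_1$, both points $\exp_p(\pm\xi)$ are at distance $|\xi|$ from $p$, so
\[
D_\xi(x)\ge2(|\xi|-r_0)^2-2r_0^2\ge|\xi|^2 .
\]

(b) For $i=1,2$, let $P_i$ be the union of the faces of $P$ of codimension at least $i$. Put $\delta_i(y)=\min\{1,\dist(y,\Lambda+P_i)\}$, with $\delta_2=1$ if $P_2$ is empty. These functions are invariant under $W$ and $\Lambda$. By (S3) they define $G$-invariant $1$-Lipschitz functions $\delta_1\le\delta_2$ on $S$, and $\mathcal C(p)=\{\delta_1=0\}$.

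Let $\nu$ be the image of $e^{-|v|^2}\dd v$ under $\exp_p$. By (S1), the $\nu$-integral of a $G$-invariant function is its integral over $P$ against a multiple of the $\Lambda$-periodization of $e^{-|y|^2}\prod|\alpha(y)|^{m_\alpha}$. This density is bounded. The set $\Lambda+P_i$ is a locally finite union of polytopes of codimension at least $i$, so
\begin{equation}\label{eq:tubes}
\nu(\delta_1\le r)\le Cr\quad(r>0),\qquad\int\delta_2^{-1}\dd\nu<\infty .
\end{equation}

Let $h=\rho^2(p,\cdot)$. We claim that
\begin{equation}\label{eq:hess}
\|\nabla^2h\|\le C/\delta_2\quad\text{on }S\setminus\mathcal C(p).
\end{equation}
For $y$ in the interior of $P$, (S2) shows that the eigenvalues of $\nabla^2h$ at $\exp_py$ are $2$ and $2\alpha(y)\cot\alpha(y)$. Since roots come in pairs $\pm\alpha$, it suffices to show that $\pi-\alpha(y)\ge c\,\delta_2(y)$ on $P$.

This is clear if the face $P\cap\{\alpha=\pi\}$ is empty. Otherwise that face lies in $P_2$, by \eqref{eq:facet}. Write $y$ as a convex combination of the vertices of $P$, and let $\theta$ be the total weight of the vertices outside the face. Then $\pi-\alpha(y)\ge c\,\theta$ and $\delta_2(y)\le\theta\operatorname{diam}P$. This proves \eqref{eq:hess}.

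Let $g_t$ be the one-parameter group of transvections along $t\mapsto\exp_pt\xi$. Then
\[
D_\xi(x)=h(g_1x)+h(g_{-1}x)-2h(x).
\]
The generating Killing field is linear in $\xi$, and $S$ is compact. So the curves $t\mapsto g_tx$ have speed at most $C_1|\xi|$ and covariant acceleration at most $C_1|\xi|^2$. In particular $|D_\xi|\le C|\xi|$ everywhere.

If $\delta_1(x)>2C_1|\xi|$, then for $|t|\le1$ the curve avoids $\mathcal C(p)$ and satisfies $\delta_2(g_tx)\ge\delta_2(x)/2$. By \eqref{eq:hess}, $|D_\xi(x)|\le C|\xi|^2/\delta_2(x)$ for such $x$. Therefore
\[
\int|D_\xi|\,\dd\nu\le C|\xi|\,\nu(\delta_1\le2C_1|\xi|)+C|\xi|^2\int\delta_2^{-1}\dd\nu ,
\]
and \eqref{eq:tubes} gives (b). The constants do not depend on $p$, by homogeneity.
\end{proof}

\subsection{Probabilistic lemmas}

\begin{lemma}\label{lem:gauss}
If $\nabla F_{p,\Sigma}(p)=0$ for a set of $\Sigma$ of positive measure, then $p$ is balanced.
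\end{lemma}

\begin{proof}
The map $A\mapsto\int L(v)e^{-\ip{Av}{v}}\dd v$ is real analytic on the cone of positive definite operators. By \eqref{eq:grad} it vanishes on a set of positive measure, hence identically. Its derivatives at the identity show that $\int L(v)\,q(v)\,e^{-|v|^2}\dd v=0$ for every monomial $q$ of even degree. The even function $L(v)+L(-v)$ is thus orthogonal to all polynomials in $L^2(e^{-|v|^2}\dd v)$. Polynomials are dense in that space, so it vanishes almost everywhere.
\end{proof}

The index form computation in the next proof quantifies one used by \citet{CMS} to show that the squared distance is not semiconvex at a cut point.

\begin{lemma}\label{lem:conj}
Let $M$ be compact and let $p$ be a local minimizer of $F_{p,\Sigma}$. If $\Sigma$ is positive definite, the conjugate directions at $p$ form a null set. If $\Sigma=u\otimes u$ for a unit vector $u$, then $u$ is not a conjugate direction.
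\end{lemma}

\begin{proof}
Take an orthonormal basis $e_i$ of $T_pM$ and put $A_\epsilon(v)=\epsilon^{-2}\sum_iD_{\epsilon e_i}(\exp_pv)$. By (G4), $A_\epsilon\le C$. Local minimality gives $\E A_\epsilon(V)\ge0$ for small $\epsilon$. For $v\in\mathcal D_p$, $A_\epsilon(v)$ tends to the Laplacian $\Delta(v)$ of $\rho^2(\cdot,\exp_pv)$ at $p$. Fatou's lemma, applied to $C-A_\epsilon\ge0$, yields
\begin{equation}\label{eq:fatou}
\E\bigl[\{C-\Delta(V)\}\,1_{\mathcal D_p}(V)\bigr]\le C .
\end{equation}

Let $u$ be a conjugate direction and put $\tau=\tau(u)$. Let $R(s)$ be the Jacobi operator along $s\mapsto\exp_psu$, written in a parallel frame, and set
\[
I_r(Y,Z)=\int_0^1\bigl\{\ip{Y'}{Z'}-r^2\ip{R(rt)Y}{Z}\bigr\}\dd t .
\]
For $r<\tau$, the Hessian of $\frac12\rho^2(\cdot,\exp_pru)$ at $p$, evaluated on $(\xi,\xi)$, is the minimum of $I_r(Y,Y)$ subject to $Y(0)=\xi$ and $Y(1)=0$.

There is a Jacobi field $J$ for $I_\tau$ with $J(0)=J(1)=0$ and $|J'(0)|=1$. Put $\xi=J'(0)$ and $Y_0(t)=(1-t)\xi$. Integration by parts gives $I_\tau(J,J)=0$ and $I_\tau(J,Y_0)=-1$. Since $I_r$ is smooth in $r$, there is $B>0$ such that, for small $\delta=\tau-r>0$,
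\[
I_r(J,J)\le B\delta,\qquad I_r(J,Y_0)\le-\tfrac12,\qquad I_r(Y_0,Y_0)\le B .
\]
The field $Y=Y_0+J/(2B\delta)$ then has $I_r(Y,Y)\le B-1/(4B\delta)$. In all other directions the Hessian is bounded above, by (G4). Hence $\Delta(ru)\le B'-1/\{2B(\tau-r)\}$ for $r$ close to $\tau$, and
\[
\int_{\tau/2}^{\tau}\{C-\Delta(ru)\}\,\dd r=\infty .
\]
Gaussian densities are bounded below on compact sets. Both claims now follow from \eqref{eq:fatou}, the first by Tonelli's theorem in polar coordinates.
\end{proof}

\begin{lemma}\label{lem:torus}
Let $\Lambda$ be a lattice in a Euclidean space $\fa$, and let $h=\dist^2(\cdot,\Lambda)$. Suppose that $y\mapsto\E h(y-V)$ is minimized at $0$ for every non-degenerate centred Gaussian $V$ in $\fa$. Then $\Lambda$ has an orthogonal basis.
\end{lemma}

\begin{proof}
Let $h_\epsilon$ be the convolution of $h$ with $N(0,\epsilon I)$. It has a rapidly convergent Fourier series $\sum_kc_ke^{\mathrm i\ip ky}$ over the dual lattice. For a subspace $E$ spanned by lattice vectors, let $\Pi_E$ be the orthogonal projection onto $E$, and let $h_{\epsilon,E}$ be the average of $h_\epsilon$ along the subtorus $E/(E\cap\Lambda)$. This average keeps the terms with $k\perp E$. Taking the covariance $\epsilon I+n\Pi_E$ and letting $n\to\infty$ shows that $h_{\epsilon,E}$ is minimized at $0$.

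For each line $\ell$ spanned by a dual lattice vector, put
\[
A_\ell=-\sum_{k\in\ell}c_k\,k\otimes k=\nabla^2h_{\epsilon,\ell^\perp}(0).
\]
This is positive semidefinite. Since $h(y)=|y|^2$ near $0$, we have $\sum_\ell A_\ell=\nabla^2h_\epsilon(0)\to2I$ as $\epsilon\to0$.

Call $\lambda\in\Lambda$ a facet vector if the Voronoi cells $P$ and $P+\lambda$ share a facet. The map $y\mapsto\lambda-y$ preserves that facet, so $\lambda/2$ is in its relative interior. For small $y\perp\lambda$, the segment $y+[-\frac12,\frac12]\lambda$ therefore lies in $P$. So the average of $h$ along $\R\lambda$ equals $|y-\Pi_{\R\lambda}y|^2+|\lambda|^2/12$ near $0$. It follows that $\sum_{\ell\perp\lambda}A_\ell\to2(I-\Pi_{\R\lambda})$, and hence
\[
\sum_{\ell\not\perp\lambda}A_\ell\to2\Pi_{\R\lambda}.
\]

Let $\lambda,\mu$ be non-parallel facet vectors, and let $B_\epsilon$ be the sum of the $A_\ell$ over lines orthogonal to neither. Any limit point of the bounded family $B_\epsilon$ is positive semidefinite and is dominated by both $2\Pi_{\R\lambda}$ and $2\Pi_{\R\mu}$. It is therefore zero. Thus
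\[
2\ip\lambda\mu=\lim_{\epsilon\to0}\sum_\ell\ip{A_\ell\lambda}{\mu}=\lim_{\epsilon\to0}\ip{B_\epsilon\lambda}{\mu}=0 .
\]
So $P$ is a box with orthogonal facet vectors $\pm\lambda_i$. The lattice they generate has the same covolume as $\Lambda$, and hence equals $\Lambda$.
\end{proof}

\section{Proofs of main results}\label{app:proofs}

By \eqref{eq:dict}, statements about all rolled Gaussian processes are statements about all pairs $(p,\Sigma)$.

\subsection{Proof of Theorem \ref{thm:first}}

Clearly (i) implies (ii). Lemmas \ref{lem:gauss} and \ref{lem:split} show that (ii) implies (iv).

Assume (iv). Condition (iii) can be checked on each factor. On $N$ the exponential maps are injective, and on $S$ the reflections are global isometries. On a Blaschke manifold of diameter $D$, the periodicity in (G3) lets us reduce to $|v|,|v'|\le D$ without changing $\exp_p(\pm v)$ or $\exp_p(\pm v')$. If $\exp_pv=\exp_pv'$, then either $v=v'$ or $|v|=|v'|=D$. In the second case $\exp_p(-v)=\exp_pv=\exp_pv'=\exp_p(-v')$. So (iii) holds.

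Assume (iii). Given $v$, choose $v'$ of minimal length with $\exp_pv'=\exp_pv$. Then $f(-v)\le|v'|^2/2=f(v)$. Thus $f$ is even and $\mathcal D_p=-\mathcal D_p$. For $v\in\Omega$ we have $\exp_p(-v)=\exp_p\{-L(v)\}$, so $L(-v)=-L(v)$. Now \eqref{eq:grad} gives (i). \qed

\subsection{Proof of Theorem \ref{thm:second}}

Since $\mathcal K_\varepsilon$ is open and non-empty, (iii) implies (i).

Suppose that (ii) fails. If $M$ is not balanced, let $O$ be the set of unbalanced points. It is open by Lemma \ref{lem:odd}, and it is all of $M$ if $M$ is homogeneous. By Lemma \ref{lem:gauss}, each $p\in O$ is non-stationary for almost every $\Sigma$.

If $M$ is balanced, Lemma \ref{lem:split} and the failure of (ii) give a compact factor that is a simply connected Blaschke manifold or a non-admissible symmetric space. By (G3) or by definition, the conjugate directions of this factor have positive measure at every point. A local minimizer on a product is a local minimizer on each factor, and marginal covariances are positive definite. Lemma \ref{lem:conj} therefore shows that $p$ is not a local minimizer of $F_{p,\Sigma}$ for any $p$ or $\Sigma$. The same lemma applies directly when $M$ is itself a non-admissible compact symmetric space. This proves that (i) implies (ii), together with the final assertions.

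Assume (ii). It suffices to prove uniqueness and quadratic growth on each factor. We write $F$ for the Fr\'echet function of the factor and $V$ for the marginal Gaussian.

On $N$, put $r_\pm=\rho\{q,\exp_p(\pm V)\}$. Every geodesic of $N$ minimizes, so $r_++r_-\ge2|V|$. As $V$ and $-V$ have the same law,
\[
F(q)-F(p)=\E\bigl\{\tfrac14(r_++r_-)^2-|V|^2\bigr\}+\tfrac14\E(r_+-r_-)^2\ge0 .
\]
Equality forces $q$ to be the midpoint of the unique geodesic between $\exp_p(\pm V)$, so $q=p$. For $q=\exp_p(se)$ with $|e|=1$, the ratio $(r_+-r_-)/s$ is bounded by $2$. As $s\to0$ it tends to $-2\ip{e}{V/|V|}$, uniformly in $e$. Hence
\[
\liminf_{q\to p}\frac{F(q)-F(p)}{\rho^2(p,q)}\ge\min_{|e|=1}\E\ip{e}{V/|V|}^2>0 .
\]

On $S$, take $r_0$ and $C$ from Lemma \ref{lem:second}, and let $\varepsilon\le\min\{1/4,r_0^2/(4d)\}$. Let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues of $\Sigma\in\mathcal K_\varepsilon$. The eigenvalues of the marginal covariance lie between them. For $|v|\ge r_0$, the density of $V$ is therefore at most
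\[
\lambda_{\min}^{-d/2}e^{-|v|^2/(2\lambda_{\max})}
\le\exp\Bigl(\frac{2d\varepsilon-r_0^2}{4\lambda_{\max}}\Bigr)e^{-|v|^2}
\le e^{-r_0^2/(8\varepsilon)}e^{-|v|^2}.
\]
Markov's inequality gives $\mathbb P(|V|\le r_0)\ge1-d\varepsilon/r_0^2\ge3/4$.

Write $q=\exp_p\xi$ with $|\xi|=\rho(p,q)$. The reflection at $p$ is an isometry that preserves the law of $\exp_pV$, so $F(\exp_p\xi)=F\{\exp_p(-\xi)\}$. By Lemma \ref{lem:second},
\[
F(q)-F(p)=\tfrac12\E D_\xi(\exp_pV)\ge\tfrac12\bigl\{\tfrac34-Ce^{-r_0^2/(8\varepsilon)}\bigr\}|\xi|^2 .
\]
For small $\varepsilon$ this is at least $\rho^2(p,q)/4$, for all $q\in S$. This proves (iii). \qed

\subsection{Proof of Theorem \ref{thm:all}}

Say that $M$ has property (A) if $p$ minimizes $F_{p,\Sigma}$ for all $p$ and all positive definite $\Sigma$. By continuity the same then holds for singular $\Sigma$. Property (A) is unaffected by rescaling the metric, and a product has it exactly when all its factors do. Manifolds without cut points have it, by the preceding proof.

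\emph{Reduction to projective spaces.}
Let $M$ have (A). By Theorem \ref{thm:second}, $M=N\times S$ with $S$ compact symmetric. Taking Gaussians supported on $\fa$, (S3) and Lemma \ref{lem:torus} show that $\Lambda$ has an orthogonal basis $\lambda_i$. Taking covariances of rank one, Lemma \ref{lem:conj} shows that $S$ has no conjugate direction at all. So every root satisfies
\[
\tfrac12\sum_i|\alpha(\lambda_i)|=\max_P\alpha<\pi .
\]
Since $\alpha(\lambda_i)\in\pi\Z$, each root equals $\pm\pi$ on one basis vector and vanishes on the others.

The roots thus form mutually orthogonal pairs $\pm\alpha$. By (S2), each irreducible factor of the universal cover of $S$ has rank one and a single pair of roots, and so is a round sphere. The basis vector $\lambda_i$ tangent to that sphere leads to the antipode, because $|\alpha(\lambda_i)|=\pi$. The remaining basis vectors form an orthogonal basis of the Euclidean factor.

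By (S1), the fibre over $p$ in the universal cover is $\exp(G\Lambda)$. It is discrete and $G$ is connected, so it equals $\exp\Lambda$. By \eqref{eq:deck}, the deck group is therefore generated by the antipodal maps of the individual spheres and the translations by the remaining $\lambda_i$. So $S$ is a product of real projective spaces and circles.

\emph{The threshold.}
It remains to show that $\{k:\RP^k\text{ has (A)}\}=\{1,\dots,d_0\}$ for some finite $d_0$. The wrapped normal density on a circle decreases with the distance from its centre $p$. It is thus a mixture of uniform laws on arcs centred at $p$, and each of these has $p$ as a Fr\'echet mean. So $\RP^1$ has (A). The inclusion $\RP^{k-1}\subset\RP^k$ is totally geodesic and preserves distances. Using singular covariances, (A) for $\RP^k$ implies (A) for $\RP^{k-1}$.

We show finally that (A) fails for large $k$. Represent points of $\RP^k$ by unit vectors, so that $\rho(q,x)=\arccos|\ip qx|$. Let $e_1,\dots,e_k$ be an orthonormal basis of $p^\perp$. With independent standard normal $\zeta_i$, put
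\[
V=\frac{\pi}{2\sqrt k}\Bigl(\sqrt2\,\zeta_1e_1+\sum_{i=2}^k\zeta_ie_i\Bigr),\qquad x=p\cos|V|+\frac{V}{|V|}\sin|V| .
\]
As $k\to\infty$, the central limit theorem gives $\sqrt k(|V|-\pi/2)\Rightarrow N(0,\pi^2/8)$. Hence
\[
\sqrt k\,\ip px\Rightarrow N(0,\pi^2/8),\qquad\sqrt k\,\ip{e_1}{x}\Rightarrow N(0,2).
\]
Both sequences are bounded in $L^2$, since $|\ip px|\le(2/\pi)\bigl||V|^2-\pi^2/4\bigr|$ and $|\ip{e_1}x|\le|\ip{e_1}V|$. On $[0,1]$ we have $\arccos^2y=\pi^2/4-\pi y+O(y^2)$. Therefore the Fr\'echet function of $x$ satisfies
\[
\sqrt k\,\{F(p)-F(e_1)\}\to\sqrt{2\pi}\,\bigl(\sqrt2-\pi/\sqrt8\bigr)>0 .
\]
So $p$ is not a Fr\'echet mean when $k$ is large. \qed

\subsection{Proof of Corollary \ref{cor:est}}

(a) Each $p_j$ is the unique Fr\'echet mean of $x(t_j)$, so $\hat p_j\to p_j$ almost surely \citep[Theorem 2.3]{BP}. In a chart around $p_j$, the criterion $q\mapsto\rho^2\{q,x(t_j)\}$ has a square-integrable Lipschitz constant. Its centred empirical process, scaled by $\sqrt n$, therefore has expected oscillation $O(\delta)$ on the ball of radius $\delta$. With the quadratic growth in Theorem \ref{thm:second}(iii), this gives $\rho(\hat p_j,p_j)=O_P(n^{-1/2})$ \citep[Theorem 5.52 and the proof of Corollary 5.53]{vdV}.

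The values $\hat m(t_j)$ are obtained from $(\hat p_1,\dots,\hat p_r)$ by finitely many logarithms and parallel transports along minimal geodesics. No true segment reaches its cut point, so this map is smooth near $(p_1,\dots,p_r)$ and returns the values $m(t_j)$ there. The rate follows.

(b) Rolling is continuous in the values at the $t_j$, and the rolling of $\hat m$ passes through the $\hat p_j$. So $\hat m\to m$ implies $\hat p_j\to p_j$. Almost surely, every limit point of the $\hat p_j$ is a Fr\'echet mean of $x(t_j)$ \citep{Ziezold}. By Theorem \ref{thm:second} and \eqref{eq:dict}, $p_j$ is not one for almost every $K(t_j,t_j)$. \qed

\end{document}
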